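# The First-order Query Complexity of Learning Data-adaptive Non-parametric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-adaptive non-parametric kernel (DANK) model of F. Liu et al. (2020) trains a support vector machine (SVM) together with a matrix that rescales the kernel matrix entry by entry. Their error bound is $O(n^2/t^2)$ after $t$ gradient evaluations on $n$ samples. We determine, up to logarithmic factors, how far this bound can be improved.

We consider kernels bounded by one, a fixed SVM parameter $C$, a centering parameter of order $n$, and any nuclear-norm parameter $\tau\in[0,1]$. A query returns an exact kernel-vector product, together with a value and a gradient whose errors are small on the scale of the target accuracy $\varepsilon$. For $n^{-2}\le\varepsilon\le Cn/12$, the optimal number of queries, deterministic or randomized, is
$$\widetilde\Theta\Big(\min\Big\{n,\ (n^2/\varepsilon)^{1/3},\ (n^3/\varepsilon)^{1/5}+(\tau n^2/\varepsilon)^{1/2}\Big\}\Big).$$
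For $1/n\ll\tau\ll n^{-1/2}$, the optimal error therefore decays successively as $t^{-3}$, $t^{-5}$, $t^{-2}$ and $t^{-3}$. Outside the $t^{-5}$ phase, the deterministic lower bound also holds for exact values and gradients.

**Keywords:** support vector machines, non-parametric kernel learning, oracle complexity, lower bounds

## 1. Introduction

Non-parametric kernel learning treats the kernel matrix of an SVM as an optimization variable. The DANK model (F. Liu et al., 2020) learns a kernel $F\odot K$, where $K$ is given and $F$ is positive semi-definite (PSD). A centering regularizer keeps $F$ near the all-one matrix, and a nuclear-norm regularizer encourages low rank.

The main algorithmic result for DANK is that eliminating $F$ leaves a smooth concave function of the dual variables, to which Nesterov's method applies. The rate $t^{-2}$ of that method is optimal over all smooth convex functions. DANK objectives form a much smaller class, because one matrix $K$ determines both the SVM term and the learned correction. This paper finds the optimal rate for that class and its dependence on the nuclear-norm regularizer.

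### 1.1 Review of First-order Complexity

Max-min problems with a learned proxy kernel go back to Luss and d'Aspremont (2008). Ying et al. (2009) proved smoothness for that model and applied the method of Nesterov (2005). For DANK with kernels bounded by one and centering parameter $\eta$, F. Liu et al. (2020) obtained the gradient-Lipschitz constant $n+3nC^2\|K\|_F/(4\eta)$. When $\eta$ is of order $n$, this gives error $O(n^2/t^2)$. We know of no published lower bound for DANK.

Faster rates are known under two kinds of structure.

The first is spectral. Y. Liu et al. (2023) showed that the complexity exponent for unconstrained quadratics drops from $1/2$ to $1/3$ under a trace bound. Ouyang (2026) and Loginov et al. (2026) beat $t^{-2}$ for quadratics on $\ell_1$ and $\ell_p$ balls, $p<2$, by learning curvature during the run.

The second is growth. Dragomir and Nesterov (2023) obtained $t^{-4}$ for a convex quartic form plus a linear term, using restarts and a preconditioner based on Lewis weights.

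Our exponent $1/3$ is the familiar effect of a trace bound. The terms $(n^3/\varepsilon)^{1/5}$ and $(\tau n^2/\varepsilon)^{1/2}$ arise from the coupling between the SVM term and the thresholded correction, which those results do not cover.

Our lower bounds build on the resisting oracle of Nemirovski and Yudin (1983), the chain quadratic of Nesterov (2004), and the Wishart argument of Braverman et al. (2020). Our treatment of gradient errors follows d'Aspremont (2008).

### 1.2 Contributions

In the setting of the abstract, the optimal error after $t$ queries is, up to logarithmic factors,
$$\min\Big\{\frac{n^2}{t^3},\ \frac{n^3}{t^5}+\frac{\tau n^2}{t^2}\Big\},\qquad n^{1/3}\ll t\ll n .$$
For $1/n\ll\tau\ll n^{-1/2}$ this expression has four phases.

| Number of queries $t$ | Optimal error |
|---|---|
| $n^{1/3}$ to $n^{1/2}$ | $n^2/t^3$ |
| $n^{1/2}$ to $(n/\tau)^{1/3}$ | $n^3/t^5$ |
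| $(n/\tau)^{1/3}$ to $1/\tau$ | $\tau n^2/t^2$ |
| $1/\tau$ to $n$ | $n^2/t^3$ |

The proof has three parts.

- We show that the learned kernel gives the objective a growth property. The growth is governed by the spectrum above $\tau/2$ of a rescaled kernel matrix.
- We construct kernels on which this growth is too weak to help. They give lower bounds for deterministic and randomized methods, with no assumption that iterates lie in the span of the gradients.
- We give a deterministic algorithm that matches the deterministic lower bound within $O(\sqrt{\log n})$. It extracts a diagonal preconditioner from the difference between the DANK and SVM gradients.

### 1.3 Notation

We write $\mathbf 1$ for the all-one vector, $J=\mathbf 1\mathbf 1^\top$, $e_i$ for a coordinate vector, and $\odot$ for the entrywise product. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For PSD $D$, let $\|x\|_D^2=x^\top Dx$. Scalar functions, such as $(x)_+=\max\{x,0\}$, act on symmetric matrices through their eigenvalues.

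### 1.4 Paper Organization

Section 2 defines the problem and states the main theorem. Section 3 gives the lower bounds, Section 4 gives the algorithm, and Section 5 concludes. The supporting results are proved in the appendices.

## 2. The DANK Model in SVM

### 2.1 Model Formulation

Let $K\succeq0$ satisfy $K_{ii}\le1$. Given labels $y\in\{\pm1\}^n$, put
$$Q=\operatorname{diag}(y)K\operatorname{diag}(y),\qquad \mathcal A=\{\alpha\in[0,C]^n:y^\top\alpha=0\}.$$
The DANK problem is
$$\max_{\alpha\in\mathcal A}\ \min_{F\succeq0}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top(F\odot Q)\alpha+\eta\|F-J\|_F^2+\tau\eta\operatorname{tr}F. \tag{1}$$
Here $\operatorname{tr}F$ is the nuclear norm of $F$. Set $\theta=\tau/2$ and $\Gamma(\alpha)=\operatorname{diag}(\alpha)Q\operatorname{diag}(\alpha)/(4\eta)$. For symmetric $X$, define
$$\Phi(X)=\|(X-\theta I)_+\|_F^2=\max_{G\succeq0}\big\{2\langle G,X\rangle-\|G\|_F^2-2\theta\operatorname{tr}G\big\}. \tag{2}$$
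This function is convex, and its gradient $2(X-\theta I)_+$ is $2$-Lipschitz in the Frobenius norm.

By (2), the inner minimizer in (1) is $F(\alpha)=(J+\Gamma(\alpha)-\theta I)_+$. Up to a sign and an additive constant, (1) is the minimization over $\mathcal A$ of
$$f(\alpha)=-\mathbf 1^\top\alpha+\eta\Phi(J+\Gamma(\alpha))-\eta\Phi(J).$$
Its gradient is $\nabla f(\alpha)=-\mathbf 1+(F(\alpha)\odot Q)\alpha$. We denote a minimizer by $\alpha^*$ and call $f(\alpha)-f(\alpha^*)$ the *gap* of $\alpha$.

### 2.2 The Oracle and the Main Result

Fix $C>0$, positive lower and upper bounds for $\eta/n$, and any $\xi\in(0,1/12]$. Implicit constants depend only on these. Throughout, $n$ is sufficiently large and
$$0\le\tau\le1,\qquad n^{-2}\le\varepsilon\le Cn/12 .$$

A method knows $y$ and all parameters, and accesses $K$ only through queries. A query $\alpha\in[0,C]^n$ returns:

- the exact product $Q\alpha$, which is equivalent to the ordinary SVM gradient;
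- the value $f(\alpha)$, with error at most $\xi\varepsilon$;
- the gradient $\nabla f(\alpha)$, with error at most $\xi\varepsilon/(nC)$ in each coordinate.

The last tolerance changes a linearization of $f$ by at most $\xi\varepsilon$ on the box. For every instance and every such oracle, the method must output a point of $\mathcal A$ with gap at most $\varepsilon$. A randomized method must do so with probability at least $1/2$. Computation between queries is unrestricted.

Define
$$t_3=\Big(\frac{n^2}{\varepsilon}\Big)^{1/3},\quad t_5=\Big(\frac{n^3}{\varepsilon}\Big)^{1/5},\quad t_2=\Big(\frac{\tau n^2}{\varepsilon}\Big)^{1/2},\quad t_*=\min\{n,t_3,t_5+t_2\}.$$

**Theorem 1.** *Under the assumptions above, the following hold.*

*(a) In the worst case, every deterministic method needs $\Omega(t_*)$ queries, and every randomized method needs $\Omega(t_*/\sqrt{\log n})$ queries.*

*(b) With exact values and gradients, every deterministic method still needs at least $c\min\{n,t_3,t_2\}-1$ queries in the worst case, for a constant $c>0$.*

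*(c) There is a deterministic method that uses $O\big(\min\{n,\ t_3,\ \sqrt{\log n}\,(t_5+t_2)\}\big)$ queries.*

**Remark:** The nuclear-norm regularizer makes the problem polynomially harder. At $\varepsilon=1$, the earlier guarantee is $O(n)$ queries. The true complexity is $\widetilde\Theta(n^{2/3})$ for fixed $\tau>0$, such as the recommended $\tau=0.01$, and $\widetilde\Theta(n^{3/5})$ for $\tau=0$. At $\varepsilon=1/n$, the two complexities are $\widetilde\Theta(n)$ and $\widetilde\Theta(n^{4/5})$.

### 2.3 Effect of the Two Regularizers

Put $\ell=3nC^2/(4\eta)=O(1)$, and define the comparison quadratic
$$q(\alpha)=-\mathbf 1^\top\alpha+\tfrac12(1-\theta/n)\|\alpha\|_Q^2.$$

**Lemma 2.** *Let $\alpha,\alpha'\in[0,C]^n$ and $\delta=\alpha'-\alpha$. Then*

*(a) $f(\alpha')\le f(\alpha)+\langle\nabla f(\alpha),\delta\rangle+\frac12\|\delta\|_Q^2+\frac\ell2\sum_iQ_{ii}\delta_i^2$;*

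*(b) $f(\alpha)+f(\alpha')-2f\big(\frac{\alpha+\alpha'}2\big)\ge\max\big\{2\eta\Phi(\Gamma(\delta/2)),\ \frac14(\|\delta\|_Q^2-\theta nC^2)\big\}$;*

*(c) $f(\alpha)\ge q(\alpha)$.*

*Proof.* See Appendix A. ∎

**Remark:** Part (b) shows that $f$ is convex. It also shows that a point $\alpha_0\in\mathcal A$ with gap at most $\Delta$ satisfies
$$\Phi\Big(\Gamma\Big(\frac{\alpha_0-\alpha^*}{2}\Big)\Big)\le\frac{\Delta}{2\eta},\qquad \|\alpha_0-\alpha^*\|_Q^2\le4\Delta+\theta nC^2. \tag{3}$$
Thus the kernel matrix, rescaled by the remaining displacement, has little spectrum above $\theta$.

## 3. Lower Bounds for DANK

### 3.1 Reduction to Matrix-vector Products

Give $\lfloor n/3\rfloor$ samples the label $-1$. Let $P$ be the set of the remaining $N$ samples, which have label $+1$, and let $\mathbf 1_P$ be its indicator vector. Write $\bar\alpha$ for the mean of $\alpha$ over $P$. On $\mathcal A$,
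$$\mathbf 1^\top\alpha=2N\bar\alpha,\qquad \bar\alpha\le a:=C\lfloor n/3\rfloor/N\le C/2 .$$

**Definition 3.** A PSD matrix $B$ supported on $P\times P$ is *$m$-hard* if $\|B\|_2\le9$, all $B_{ii}\le27m/N$, and $B\alpha^\circ=0$ for some $\alpha^\circ\in\mathcal A$ whose mean over $P$ is $a$.

For $\gamma\ge1$, we use the instance
$$K=Q=LB,\qquad L=\frac{48\gamma\varepsilon m^2}{Na^2}=\Theta\Big(\frac{\gamma\varepsilon m^2}{n}\Big).$$

**Lemma 4.** *There is a constant $c_0\in(0,1/12]$ with the following property. Suppose that $B$ is $m$-hard and*
$$m\sqrt\gamma\le c_0\min\{n,\ t_3,\ \max\{t_5,t_2\}\}. \tag{4}$$
*Then all $K_{ii}\le1$, and every $\alpha\in\mathcal A$ satisfying*
$$\alpha^\top B\alpha\ge\frac{N\bar\alpha^2}{\gamma m^2} \tag{5}$$
*has gap at least $2\varepsilon$. Moreover:*

*(A) If $m\sqrt\gamma\le c_0t_5$, then $q$ and $\nabla q$ are valid oracle answers throughout the box.*

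*(B) If $m\sqrt\gamma\le c_0t_2$, then $\|\Gamma(\alpha)\|_2\le\theta$ throughout the box.*

*In either case, valid answers to a query can be computed from $O(1)$ products with $B$.*

*Proof.* See Appendix B.1. ∎

**Remark:** The exponents can be read from this construction. A kernel with $m$ eigenvalues of size about $L$ leaves error about $Ln/m^2$, and the diagonal bound requires $L\lesssim n/m$. The learned correction fails to help if it is negligible, which requires $L^2m/n\lesssim\varepsilon$. It also fails to help if thresholding removes it, which requires $L\lesssim\tau n$.

### 3.2 Hard Kernel Matrices

**Proposition 5.** *There is $\gamma=O(\log n)$ such that, for every sufficiently large $m\le N/2$, some random matrix $B$ has the following property. For every randomized procedure that makes at most $m/4$ products with $B$, with probability at least $3/4$ the matrix is $m$-hard and the output satisfies (5).*

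*Proof.* See Appendix B.2. ∎

Exact gradients need a different argument. They involve an eigenvector of $J+\Gamma(\alpha)$, which can depend on every link of the usual chain quadratic. We adjust the chain during the run so that this eigenvector does not depend on the later links.

**Proposition 6.** *Let $m=2t+1$ and $\gamma=36$ satisfy (4). For every deterministic method with $t$ queries, there are an $m$-hard matrix $B$ and a valid oracle for which the output satisfies (5). In case (B), the oracle can be taken to be exact.*

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 1(a,b).* Since $t_5+t_2\le2\max\{t_5,t_2\}$, Proposition 6 and Lemma 4 give the deterministic bound in (a). Their case (B) gives (b).

For randomized methods, take $\gamma$ from Proposition 5 and the largest integer $m$ satisfying (4). Then $m=\Omega(t_*/\sqrt{\log n})$, which tends to infinity because $t_*=\Omega(n^{1/3})$. Suppose that a method uses at most a sufficiently small constant times $m$ queries. Answer them as in Lemma 4, using at most $m/4$ products in total. With probability at least $3/4$, the instance and the answers are valid and the method fails. Hence it fails with probability at least $3/4$ on some fixed valid instance. ∎

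## 4. A Nearly Optimal Algorithm for DANK

The algorithm repeatedly halves the gap. Each phase chooses a diagonal metric and then runs an accelerated method that adds low-rank corrections to that metric.

### 4.1 Acceleration with a Growing Metric

For $1\le k\le n$, call a positive diagonal matrix $D$ *$k$-admissible* if $Q_{ii}\le D_{ii}$ for all $i$ and the $k$ largest eigenvalues of $D^{-1/2}QD^{-1/2}$ sum to at most $k$.

The next algorithm combines the estimate functions of Nesterov (2005) with the classical symmetric rank-one update.

**Algorithm 1.** The input is $\alpha_0\in\mathcal A$, $k$ and $D$. Set $\widehat Q=0$, $x_0=\alpha_0$ and $A_i=k^2+ik$. With the current $\widehat Q$, write
$$H=\widehat Q+(1+\ell)D,\qquad z_i=\operatorname*{argmin}_{x\in\mathcal A}\Big\{\tfrac12\|x-\alpha_0\|_H^2+k\sum_{j<i}\langle g_j,x\rangle\Big\}.$$
For $i=0,\dots,3k-1$:

1. Compute $z_i$. Query $p_i=(A_ix_i+kz_i)/A_{i+1}$, and call the returned gradient $g_i$.
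2. Compute $z_{i+1}$ and $\delta=z_{i+1}-z_i$. Obtain $w=(Q-\widehat Q)\delta$ by querying $z_i$ and $z_{i+1}$.
3. If $\delta^\top w>\|\delta\|_D^2$, add $ww^\top/(\delta^\top w)$ to $\widehat Q$, discard $g_i$, and return to Step 1. Otherwise set $x_{i+1}=(A_ix_i+kz_{i+1})/A_{i+1}$.

Return $x_{3k}$.

**Lemma 7.** *Let $D$ be $k$-admissible, and let $\alpha_0$ have gap at most $\Delta$, where $\Delta\ge\varepsilon$. Algorithm 1 makes at most $12k$ queries. Its output has gap at most $\Delta/2$ if*
$$\|\alpha_0-\alpha^*\|_Q^2+(1+\ell)\|\alpha_0-\alpha^*\|_D^2\le k^2\Delta. \tag{6}$$

*Proof.* See Appendix C.1. ∎

### 4.2 Learning the Diagonal Metric

We need an admissible $D$ in which every displacement allowed by (3) is short. For $\alpha\in(0,C]^n$, define the scores and row norms
$$s_i=\frac{\alpha_i\big(\partial_if(\alpha)+1-(Q\alpha)_i\big)}{4\eta}=\big[(F(\alpha)-J)\Gamma(\alpha)\big]_{ii},\qquad r_i=\|\Gamma(\alpha)e_i\|_2,$$
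and let $\sigma=\sum_is_i$. One query estimates all the scores. Small scores certify that $\Gamma(\alpha)$ has little spectrum above $\theta$, while large scores restrict the possible displacements.

**Lemma 8.** *Let $b>0$ with $b\ge\theta^2$. Then*

*(a) $|s_i-r_i^2|\le\theta r_i$ for all $i$;*

*(b) $\Phi(\Gamma(\alpha))\le2\sigma+8\theta^2$;*

*(c) every $x$ with $\Phi(\Gamma(x))\le b$ satisfies $\sum_i(x_i/\alpha_i)^2(s_i-b/n)_+\le2(\sigma)_++8b$.*

*Proof.* See Appendix C.2. ∎

**Algorithm 2.** The input is $k\le n$ and $\Delta\ge\varepsilon$. Set $\rho=\theta+\sqrt{\Delta/(\eta k)}$, $b=k\rho^2$ and $\alpha=C\mathbf 1$. Repeat:

1. Query $\alpha$ and compute estimates $\hat s_i$ from the returned gradient. Put $w_i=(\hat s_i-2b/n)_+$.
2. If $\max_iw_i\le10^4\rho^2$ and $\sum_iw_i\le b$, return $D=\operatorname{diag}(404\eta\rho/\alpha_i^2)$.
3. Put $\mu=\max\{\max_iw_i,10^4\rho^2\}$, and replace each $\alpha_i$ by $\alpha_i/\sqrt{1+w_i/\mu}$.

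**Lemma 9.** *Algorithm 2 makes $O((n/k)\log n)$ queries and returns a $k$-admissible $D$. Every $\alpha_0\in\mathcal A$ with gap at most $\Delta$ satisfies*
$$\|\alpha_0-\alpha^*\|_D^2=O(\eta\rho\,n\log n).$$

*Proof.* See Appendix C.3. ∎

*Proof of Theorem 1(c).* The $n$ queries $Ce_1,\dots,Ce_n$ reveal $Q$, so $n$ queries always suffice. We also use this option whenever a phase below would have $k>n$.

By Lemma 2(c), the point $0$ has gap at most $nC$. Run phases with $\Delta=nC,nC/2,\dots$ as long as $\Delta>\varepsilon$. Write $t_j(\Delta)$ for $t_j$ with $\varepsilon$ replaced by $\Delta$, and let $A$ be a sufficiently large constant. A phase can be run in two ways.

In the first, take $k=\lceil At_3(\Delta)\rceil$ and $D=(n/k)I$. This matrix is admissible because all $Q_{ii}\le1$. By (3), the left side of (6) is $4\Delta+O(n^2/k)$, so (6) holds. The phase costs $O(t_3(\Delta))$ queries.

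In the second, for $\Delta<\sqrt n$, take $k=\lceil A\sqrt{\log n}\,(t_5(\Delta)+t_2(\Delta))\rceil$ and obtain $D$ from Algorithm 2. By (3) and Lemma 9, the left side of (6) is
$$4\Delta+O\big(\tau n^2\log n+n^{3/2}\sqrt{\Delta/k}\,\log n\big),$$
so (6) again holds. Since $t_5(\Delta)>\sqrt n$, we have $(n/k)\log n=O(k)$, and the phase costs $O(k)$ queries.

For $\Delta\ge\sqrt n$ we have $t_3(\Delta)\le t_5(\Delta)$, so the first way meets the second cost bound as well. Both bounds grow geometrically as $\Delta$ is halved. Summing over the phases proves the claim. ∎

**Remark:** This proof does not use the equality constraint. The upper bound therefore also applies to the large-scale formulation of F. Liu et al. (2020), which has $\tau=0$ and no bias term.

## 5. Conclusion

In the oracle model of Section 2.2, the $O(n^2/t^2)$ guarantee for DANK can always be improved to $O(n^2/t^3)$. A further polynomial improvement requires $\tau$ to be below $n^{-1/2}$, and Theorem 1 gives its extent up to logarithmic factors.

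The results count queries, not running time. Each step of Algorithm 1 solves quadratic programs with a known diagonal-plus-low-rank Hessian. The hard instances are general bounded kernels, so a restricted family such as Gaussian kernels may be easier. Finally, our lower bound in the $t^{-5}$ phase uses the oracle tolerance, which may be any small fixed $\xi>0$. We have not proved that part for exact gradients.

## Appendix A. Proof of Lemma 2

(a) The matrix $\Gamma(\alpha')-\Gamma(\alpha)$ is the sum of a term linear in $\delta$ and $\Gamma(\delta)\succeq0$. The smoothness of $\Phi$ and the inequality $F(\alpha)\preceq J+\Gamma(\alpha)$ give
$$f(\alpha')-f(\alpha)-\langle\nabla f(\alpha),\delta\rangle\le\eta\|\Gamma(\alpha')-\Gamma(\alpha)\|_F^2+2\eta\langle J+\Gamma(\alpha),\Gamma(\delta)\rangle .$$
Here $2\eta\langle J,\Gamma(\delta)\rangle=\frac12\|\delta\|_Q^2$.

Put $R=nC^2\sum_iQ_{ii}\delta_i^2/(16\eta^2)$. Then $\langle\Gamma(\alpha),\Gamma(\delta)\rangle\le\operatorname{tr}\Gamma(\alpha)\operatorname{tr}\Gamma(\delta)\le R$. Also,
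$$\Gamma(\alpha')-\Gamma(\alpha)=\frac{\operatorname{diag}(\delta)Q\operatorname{diag}(\alpha')+\operatorname{diag}(\alpha)Q\operatorname{diag}(\delta)}{4\eta}.$$
Since $Q_{ij}^2\le\min\{Q_{ii},Q_{jj}\}$, this matrix has squared Frobenius norm at most $4R$. The remaining terms thus total at most $6\eta R=\frac\ell2\sum_iQ_{ii}\delta_i^2$.

(b) Let $M=J+\Gamma((\alpha+\alpha')/2)$ and $X=\Gamma(\delta/2)$. The average of $J+\Gamma(\alpha)$ and $J+\Gamma(\alpha')$ is $M+X$. By convexity, the left side of (b) is at least $2\eta(\Phi(M+X)-\Phi(M))$.

First, $\Phi(M+X)\ge\Phi(M)+\Phi(X)$, a case of the inequality of Rotfel'd (1969). Indeed, $M+X$ has the same nonzero eigenvalues as the Gram matrix of $[M^{1/2},X^{1/2}]$. That matrix has diagonal blocks $M$ and $X$, and deleting its off-diagonal blocks cannot increase a convex spectral function.

Second, convexity and $(M-\theta I)_+\succeq J-\theta I$ give
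$$2\eta(\Phi(M+X)-\Phi(M))\ge4\eta\langle J-\theta I,X\rangle\ge\tfrac14(\|\delta\|_Q^2-\theta nC^2).$$

(c) Apply the tangent inequality for $\Phi$ at $J$, where its gradient is $2(1-\theta/n)J$. ∎

## Appendix B. Proofs for the Lower Bounds

### B.1 Proof of Lemma 4

By (4), $K_{ii}=O(Lm/n)=O(\gamma\varepsilon m^3/n^2)=O(c_0^3)$. This is at most $1$ for small $c_0$. Fix a query $\alpha$, and write $\Gamma=\Gamma(\alpha)$, $M=J+\Gamma$ and $F=F(\alpha)$.

*Case (A).* Let $r=\max_i\|\Gamma e_i\|_2$. Put $\varphi(x)=\min\{1,\theta/x\}$ for $x\ge0$, with $\varphi=0$ if $\theta=0$. Then $F=M-\varphi(M)M$, so
$$\big(F-(1-\theta/n)J\big)e_i=(I-\varphi(M))\Gamma e_i-(\varphi(M)-\varphi(n)I)\mathbf 1 .$$
We have $0\le\varphi\le1$ and $|\varphi(x)-\varphi(n)|\le|x-n|/n$. Since $(M-nI)\mathbf 1=\Gamma\mathbf 1$, the displayed vector has norm at most $r+\|\Gamma\mathbf 1\|_2/n\le2r$.

Next, $\|Qe_i\|_2^2\le\|Q\|_2Q_{ii}=O(L^2m/n)$ and $r\le C^2\max_i\|Qe_i\|_2/(4\eta)$. The Cauchy–Schwarz inequality yields
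$$\|\nabla f(\alpha)-\nabla q(\alpha)\|_\infty\le2rC\max_i\|Qe_i\|_2=O\Big(\frac{L^2m}{n^2}\Big)=O\Big(\frac{c_0^5\varepsilon}{n}\Big).$$
For small $c_0$, this is at most $\xi\varepsilon/(nC)$. Integrating from $0$ gives $|f-q|\le\xi\varepsilon$ on the box. One product with $B$ therefore suffices to answer a query, and $f(\alpha^\circ)\le q(\alpha^\circ)+\varepsilon$.

*Case (B).* Here $\|\Gamma\|_2\le9LC^2/(4\eta)=O(c_0^2\tau)$, which is at most $\theta$ for small $c_0$. Only the top eigenvalue $\lambda\ge n$ of $M$ then exceeds $\theta$. If $v$ is a corresponding unit eigenvector, then $F=(\lambda-\theta)vv^\top$ and
$$\begin{aligned}f(\alpha)&=-\mathbf 1^\top\alpha+\eta(\lambda-\theta)^2-\eta(n-\theta)^2,\\ \nabla f(\alpha)&=-\mathbf 1+(\lambda-\theta)\,v\odot Q(\alpha\odot v).\end{aligned} \tag{7}$$

Projecting $Mv=\lambda v$ onto $\mathbf 1^\perp$ shows that the sine of the angle between $v$ and $\mathbf 1$ is at most $1/n$. Each power iteration reduces the tangent of this angle by a factor of at least $n$. Six iterations from $\mathbf 1$, followed by a Rayleigh quotient, give $v$ within $O(n^{-6})$ and $\lambda$ within $O(n^{-11})$. Substitution in (7) gives errors $O(n^{-4})$. These are within tolerance because $\varepsilon\ge n^{-2}$, and only $O(1)$ products have been used.

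Moreover, $Q\alpha^\circ=0$ implies $\Gamma(\alpha^\circ)\mathbf 1=0$. Thus $\lambda=n$ at $\alpha^\circ$, and $f(\alpha^\circ)=q(\alpha^\circ)$.

*The gap.* For $\alpha\in\mathcal A$,
$$q(\alpha)-q(\alpha^\circ)\ge2N(a-\bar\alpha)+\tfrac L4\alpha^\top B\alpha ,$$
and both terms are nonnegative. If $\bar\alpha\le a/2$, the first is at least $Na\ge Cn/4\ge3\varepsilon$. Otherwise, (5) makes the second at least $LNa^2/(16\gamma m^2)=3\varepsilon$. Lemma 2(c) and $f(\alpha^\circ)\le q(\alpha^\circ)+\varepsilon$ now give $f(\alpha)-f(\alpha^\circ)\ge2\varepsilon$. ∎

### B.2 Proof of Proposition 5

*Construction.* Choose $m$ disjoint subsets of $P$, each of even size $s=2\lfloor N/(2m)\rfloor\ge N/(2m)$. Let $u_j$ be supported on the $j$-th subset, with equally many entries $1/\sqrt s$ and $-1/\sqrt s$. Let $\Lambda$ be a large constant times $\log n$, and put
$$u_0=\frac{\mathbf 1_P}{\sqrt{\Lambda mN}},\qquad U=[u_0,\dots,u_m],\qquad W=X^\top X,\qquad B=\frac{UWU^\top}{m},$$
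where $X$ is an $m\times(m+1)$ standard Gaussian matrix.

We have $\|U\|_2\le1$, and each row of $U$ has squared norm at most $3m/N$. With probability tending to one as $m$ grows, $\|X\|_2\le3\sqrt m$ (Davidson and Szarek, 2001). This gives the two bounds in Definition 3.

The kernel of $X$ is a uniformly random line. Normalize a vector $\zeta$ on this line by $\zeta_0=1$. Its other entries are distributed as ratios of independent standard Gaussians with a common denominator. Hence $\max_j|\zeta_j|\le\sqrt{\Lambda/2}$ with probability at least $0.95$. On this event, define $\alpha^\circ=C$ off $P$ and
$$\alpha^\circ=a\Big(\mathbf 1_P+\sqrt{\frac{N}{\Lambda m}}\sum_{j\ge1}\zeta_ju_j\Big)\quad\text{on }P.$$
The entries on $P$ lie in $[0,2a]$ and have mean $a$, so $\alpha^\circ\in\mathcal A$. Also, $U^\top\alpha^\circ$ is a multiple of $\zeta$. Thus $B$ is $m$-hard with probability at least $0.9$.

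*Queries.* Fix the procedure's random seed. A product with $B$ requires one product with $W$. Append the query $U^\top\alpha$, where $\alpha$ is the output. By orthonormalizing and padding, we may assume that there are exactly $\lfloor m/2\rfloor$ orthonormal queries to $W$.

Let $V_k$ be the span of the first $k$ queries. Define
$$Z_k=\max_{x\in V_k}\{2e_0^\top x-x^\top Wx\},\qquad d_k=e_0-Wx^{(k)},$$
where $x^{(k)}$ is the maximizer. Then $d_k\perp V_k$, $Z_0=0$ and $\|d_0\|_2=1$.

Let $S$ be the Schur complement of $W$ on $V_k^\perp$. The matrix $W-S$ is determined by the first $k$ answers. We claim that, given these answers, $S$ has the law of $X'^\top X'$, where $X'$ is standard Gaussian of size $\nu\times(\nu+1)$ and $\nu=m-k$. This is the Wishart property used by Braverman et al. (2020).

To check the induction, let $u\perp V_k$ be the next query. Put $\omega=X'u$, and let $X''$ be the restriction of $X'$ to $V_{k+1}^\perp$. Then
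$$\chi=u^\top Su=\|\omega\|_2^2\sim\chi_\nu^2,\qquad Su=\chi u+\sqrt\chi\,g,$$
where $g=X''^\top\omega/\sqrt\chi$ is standard Gaussian in dimension $\nu$ and independent of $\chi$. The next Schur complement is $X''^\top(I-\omega\omega^\top/\chi)X''$. It has the claimed law and is independent of $(\chi,g)$.

Maximizing over the additional direction gives
$$Z_{k+1}=Z_k+\frac{\langle d_k,u\rangle^2}{\chi},\qquad d_{k+1}=d_k-\frac{\langle d_k,u\rangle}{\chi}Su .$$
Since $\mathbb E\chi^{-1}=1/(\nu-2)$,
$$\mathbb E\|d_{k+1}\|_2^2\le\Big(1+\frac2{\nu-2}\Big)\mathbb E\|d_k\|_2^2,\qquad \mathbb E(Z_{k+1}-Z_k)\le\frac{\mathbb E\|d_k\|_2^2}{\nu-2}.$$
There are at most $m/2$ steps, and $\nu\ge m/2$ in each. The final value $Z$ therefore has expectation $O(1)$, and $Z=O(1)$ with probability at least $0.9$.

Every $x$ in the final span satisfies $x^\top Wx\ge(e_0^\top x)^2/Z$. Taking $x=U^\top\alpha$ gives $\alpha^\top B\alpha\ge N\bar\alpha^2/(\Lambda Zm^2)$. This proves (5) with $\gamma=O(\log n)$, and both events hold with probability at least $0.8$. ∎

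### B.3 Proof of Proposition 6

*The chain.* We choose orthonormal vectors $u_1,\dots,u_m$ supported on $P$ and orthogonal to $\mathbf 1_P$, together with numbers $\beta_k\in[0,1/2]$. Define
$$h_0=\frac{\mathbf 1_P}{6\sqrt{mN}},\qquad d_k=u_k-h_{k-1},\qquad h_k=u_k-\beta_kd_k,\qquad B_k=\sum_{j\le k}d_jd_j^\top ,$$
and let $B=B_m$. Each $h_k$ is a convex combination of $u_k$ and $h_{k-1}$.

We require $u_k$ to vanish wherever $|\sum_{j<k}u_j|\ge4\sqrt{m/N}$. There are at most $N/16$ such coordinates, because this sum has squared norm at most $m$. All other conditions on $u_k$ will be homogeneous linear equations, at most $3m$ in number. By (4), the solution space has dimension at least $N/2$.

An extreme point of the intersection of this space with the cube $[-1,1]^P$ has at least $N/2$ coordinates equal to $\pm1$. Normalizing such a point gives a choice of $u_k$ with $\|u_k\|_\infty\le\sqrt{2/N}$. It follows that $\|\sum_ju_j\|_\infty\le6\sqrt{m/N}$.

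*Hardness.* By convexity, $\|h_k\|_\infty\le\sqrt{2/N}$, so $B_{ii}\le8m/N$. For any $x$,
$$|\langle h_k,x\rangle|\le|\langle u_k,x\rangle|+\tfrac12|\langle h_{k-1},x\rangle|.$$
The vectors $h_0,u_1,\dots,u_m$ are orthogonal and have norm at most one. Hence the sequence $(\langle h_k,x\rangle)_k$ has Euclidean norm at most $2\|x\|_2$, and $\|B\|_2\le9$.

Set $\alpha^\circ=C$ off $P$ and $\alpha^\circ=a\big(\mathbf 1_P+\frac16\sqrt{N/m}\sum_ju_j\big)$ on $P$. This point is feasible and has mean $a$ over $P$. It has the same inner product with $h_0$ and with every $u_j$, and hence with every $h_j$. Thus $B\alpha^\circ=0$, and $B$ is $m$-hard.

*Answering a query.* We keep a list of recorded vectors, and require each new $u_k$ to be orthogonal to the list. When the $i$-th query $\alpha$ arrives, put $k=2i$ and $E=\operatorname{diag}(\alpha)$, and proceed as follows.

1. Record $\alpha$. Choose $u_{k-1}$ and set $\beta_{k-1}=0$.
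2. Choose $u_k$ to be orthogonal also to $E^2\mathbf 1_P$ and to $E^2u_j$ for all $j<k$. This determines $B_k$.
3. Let $(\lambda,v)$ be a top eigenpair of $J+LEB_kE/(4\eta)$. Record $p=Ev$ and set
$$\beta_k=\frac{L\|Eu_k\|_2^2}{4\eta\lambda}.$$

Since $\lambda\ge n$ and $L=O(n)$, we have $\beta_k\le1/2$. Multiply the eigenvalue equation by $u_k^\top E$. The orthogonality conditions remove every term except the contribution of $u_k$ in $d_k$, which leaves
$$\langle u_k,p\rangle=\beta_k\langle d_k,p\rangle .$$
Thus $h_k\perp p$. Also $h_k\perp\alpha$, because $h_k$ is a combination of $u_k$ and $u_{k-1}$.

Every later $d_j$ is a combination of $h_k$ and later vectors $u_l$, so it is orthogonal to both $\alpha$ and $p$. Consequently,
$$B\alpha=B_k\alpha,\qquad Bp=B_kp .$$

In case (A), the first identity lets us return the correct $Q\alpha$, $q(\alpha)$ and $\nabla q(\alpha)$. In case (B), the second identity shows that $(\lambda,v)$ is also an eigenpair of the final matrix $J+\Gamma(\alpha)$. By Lemma 4, $\lambda$ is its only eigenvalue above $\theta$. Formula (7) then gives the exact value and gradient using only $B_k$.

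*The output.* When the method outputs $\alpha$, record it, choose $u_m$, and set $\beta_m=0$. Then $h_m\perp\alpha$. Since $h_k-h_{k-1}=(1-\beta_k)d_k$,
$$\frac{N\bar\alpha^2}{36m}=\langle h_0,\alpha\rangle^2\le m\sum_k\langle d_k,\alpha\rangle^2=m\,\alpha^\top B\alpha .$$
This is (5) with $\gamma=36$. ∎

## Appendix C. Proofs for the Algorithm

### C.1 Proof of Lemma 7

*Number of queries.* An update adds $vv^\top$ to $\widehat Q$, where $v=w/\sqrt{\delta^\top w}$. The Cauchy–Schwarz inequality for the PSD form $Q-\widehat Q$ shows that $\widehat Q\preceq Q$ is preserved. Moreover,
$$\|D^{-1/2}v\|_2^2\ge\frac{(v^\top\delta)^2}{\|\delta\|_D^2}>1.$$
After $k$ updates, $D^{-1/2}\widehat QD^{-1/2}$ would have rank at most $k$ and trace greater than $k$. This contradicts admissibility. There are therefore at most $4k$ passes through Steps 1–3, each using three queries.

*Accuracy.* Define
$$l_j(x)=f(p_j)+\langle g_j,x-p_j\rangle,\qquad \Psi_i(x)=\tfrac12\|x-\alpha_0\|_H^2+k^2f(\alpha_0)+k\sum_{j<i}l_j(x).$$
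On the box, $l_j$ is within $\xi\varepsilon$ of the exact linearization of $f$ at $p_j$. We claim that
$$A_if(x_i)\le\min_{\mathcal A}\Psi_i+ik\xi\varepsilon .$$
This holds for $i=0$. An update of $\widehat Q$ preserves it, because the update can only increase $\Psi_i$.

In an accepted step, $x_{i+1}-p_i=k\delta/A_{i+1}$ and $\|\delta\|_Q^2+\ell\sum_jQ_{jj}\delta_j^2\le\|\delta\|_H^2$. Lemma 2(a), convexity and $k^2\le A_{i+1}$ give
$$A_{i+1}f(x_{i+1})\le A_if(x_i)+k\,l_i(z_{i+1})+k\xi\varepsilon+\tfrac12\|\delta\|_H^2 .$$
Strong convexity gives $\min_{\mathcal A}\Psi_i+\frac12\|\delta\|_H^2\le\Psi_i(z_{i+1})$. Together, these inequalities prove the claim for $i+1$.

Finally, evaluate $\Psi_{3k}$ at $\alpha^*$. Using $H\preceq Q+(1+\ell)D$, condition (6) and $\xi\varepsilon\le\Delta/12$, we obtain
$$4k^2\big(f(x_{3k})-f(\alpha^*)\big)\le\tfrac12k^2\Delta+k^2\Delta+6k^2\xi\varepsilon\le2k^2\Delta .$$
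This proves the lemma. ∎

### C.2 Proof of Lemma 8

Write $\Gamma=\Gamma(\alpha)$ and $F=F(\alpha)$.

(a) We have $F-J=\Gamma-\min\{J+\Gamma,\theta\}$, and the last matrix has spectral norm at most $\theta$. Multiplying by $\Gamma$ and taking the $i$-th diagonal entry proves (a).

(b) Let $Z=[\mathbf 1,\Gamma^{1/2}]$ and $v=\Gamma^{1/2}\mathbf 1$. Then $ZZ^\top=J+\Gamma$. Write
$$S=Z^\top Z=\begin{pmatrix}n&v^\top\\ v&\Gamma\end{pmatrix},\qquad T=(S-\theta I)_+=\begin{pmatrix}*&(v+z)^\top\\ v+z&G\end{pmatrix}.$$
The identity $FZ=ZT$ gives, with $a_i=\Gamma^{1/2}e_i$,
$$s_i=a_i^\top Ga_i+z^\top a_i,\qquad \sigma=\langle G,\Gamma\rangle+z^\top v. \tag{8}$$

The vector $z$ is the lower part of the first column of $(\theta I-S)_+$. For $x\ge0$ we have $(\theta-x)_+\le\theta|x-n|/n$. The first column of $S-nI$ has norm $\|v\|_2$, so $\|z\|_2\le\theta\|v\|_2/n$. As $\|v\|_2^2\le n\|\Gamma\|_2$, it follows that
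$$\|z\|_2^2\le\theta^2\|\Gamma\|_2/n,\qquad |z^\top v|\le\theta\|\Gamma\|_2 . \tag{9}$$

Take the trace of the lower-right block of $T^2+\theta T=TS$. By (8) and (9),
$$\|G\|_F^2+\theta\operatorname{tr}G=\langle G,\Gamma\rangle-z^\top v-\|z\|_2^2\le\sigma+2\theta\|\Gamma\|_2 .$$
Since $G\succeq0$ and $G\succeq\Gamma-\theta I$, eigenvalue monotonicity gives $\Phi(\Gamma)\le\|G\|_F^2$ and $\|\Gamma\|_2\le\theta+\|G\|_F$. In particular, $2\theta\|\Gamma\|_2\le4\theta^2+\frac12\|G\|_F^2$. Therefore
$$\|G\|_F^2+2\theta\operatorname{tr}G\le2\sigma+8\theta^2, \tag{10}$$
which proves (b).

(c) The matrix $X=\sum_i(x_i/\alpha_i)^2a_ia_i^\top$ has the same eigenvalues as $\Gamma(x)$. Thus $\Phi(X)\le b$ and $\|X\|_2\le2\sqrt b$. By (2) and (10), $\langle G,X\rangle\le\sigma+\frac92b$.

Equation (8) and the arithmetic-geometric mean inequality give
$$(s_i-b/n)_+\le a_i^\top Ga_i+\frac n{4b}(z^\top a_i)^2 .$$
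The sum in (c) is therefore at most $\langle G,X\rangle+\frac n{4b}z^\top Xz$. By (10), $\|\Gamma\|_2^2\le4\sigma+18b$. Using (9) and $\theta^2\le b$, we get
$$\frac n{4b}z^\top Xz\le\tfrac14\|X\|_2\|\Gamma\|_2\le\tfrac18\big(\|X\|_2^2+\|\Gamma\|_2^2\big)\le\tfrac12\sigma+\tfrac{11}4b .$$
Adding the two bounds proves (c). ∎

### C.3 Proof of Lemma 9

We have $\theta\le\rho$, $b/n\le\rho^2$ and $b\ge\Delta/\eta=\Omega(n^{-3})$. The oracle tolerance gives $|\hat s_i-s_i|\le b/n$, so
$$s_i-3b/n\le w_i\le(s_i-b/n)_+ . \tag{11}$$

*A potential bound.* Coordinate $i$ changes only when $s_i>b/n=\Omega(n^{-4})$. By Lemma 8(a), $s_i\le r_i^2+\theta r_i=O(\alpha_i)$. A step divides $\alpha_i^2$ by at most $2$, so $\alpha_i=\Omega(n^{-4})$ throughout. Hence $\sum_i\log(C^2/\alpha_i^2)=O(n\log n)$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$\sum_{\text{steps}}\frac{\sum_iw_i}{\mu}=O(n\log n). \tag{12}$$

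*Number of steps.* A step with $\max_iw_i\le10^4\rho^2$ has $\sum_iw_i>b$, so it contributes at least $k/10^4$ to (12). There are $O((n/k)\log n)$ such steps.

Consider a step with $\max_iw_i>10^4\rho^2$, and let $r=\max_ir_i$. Then $\mu\le r^2+\rho r$, which implies $r>99\rho$ and $\mu\le1.02r^2$. If $r_i\ge0.9r$, then
$$w_i\ge r_i^2-\rho r_i-3\rho^2\ge\mu/2.$$
For these coordinates, $\alpha_i$, and hence $r_i$, shrinks by a factor of at least $\sqrt{3/2}$. No row norm ever increases, so the step replaces $r$ by at most $0.9r$. Initially $r=O(1)$, whereas $\rho=\Omega(n^{-2})$. There are thus $O(\log n)$ steps of this kind.

*Admissibility.* At termination, (11) gives $\sigma\le4b$. Lemma 8(b) then gives $\Phi(\Gamma(\alpha))\le16b$. The $k$ largest eigenvalues of $\Gamma(\alpha)$ consequently sum to at most $k\theta+\sqrt{16kb}\le5k\rho$.

Also, $r_i^2-\rho r_i-3\rho^2\le10^4\rho^2$, so $\Gamma(\alpha)_{ii}\le r_i\le101\rho$. Since $D^{-1/2}QD^{-1/2}=\Gamma(\alpha)/(101\rho)$, the matrix $D$ is $k$-admissible.

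*The displacement.* Let $x=(\alpha_0-\alpha^*)/2$. By (3), $\Phi(\Gamma(x))\le b$. The quantity $\sum_ix_i^2/\alpha_i^2$ is initially at most $n$. By (11) and Lemma 8(c), one step increases it by
$$\frac1\mu\sum_i\frac{x_i^2}{\alpha_i^2}w_i\le\frac{2\sum_iw_i+14b}{\mu}.$$
Now use (12), the inequality $b/\mu\le k$, and the bound on the number of steps. The final value of $\sum_ix_i^2/\alpha_i^2$ is $O(n\log n)$. Multiplying by $4\cdot404\eta\rho$ gives the stated bound on $\|\alpha_0-\alpha^*\|_D^2$. ∎

## References

- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020. arXiv:1911.02212.
- A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19, 2008.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
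- R.-A. Dragomir and Yu. Nesterov. Convex quartic problems: homogenized gradient method and preconditioning. arXiv:2306.17683, 2023.
- F. Liu, X. Huang, C. Gong, J. Yang and L. Li. Learning data-adaptive non-parametric kernels. *Journal of Machine Learning Research*, 21, 2020. arXiv:1808.10724.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- R. Luss and A. d'Aspremont. Support vector machine classification with indefinite kernels. arXiv:0804.0188, 2008.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
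- Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.
- Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
- S. Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics*, 3, 1969.
- Y. Ying, C. Campbell and M. Girolami. Analysis of SVM with indefinite kernels. *NIPS*, 2009.
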